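# A SHORT PROOF OF THE KUHN–TUCKER CONDITION FOR DISCRETE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider real Banach spaces $X$ and $Y$, a nonempty closed convex set $C\subset X$, and a closed convex cone $K\subset Y$ with vertex $0$. Given functionals $f_1,\dots,f_N$ on $X$ and a map $F:X\to Y$, we study the problem

$$(P)\qquad \begin{cases}\text{minimize } \varphi(x):=\max\limits_{1\le i\le N} f_i(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

Throughout, $\bar x$ is a feasible point at which $f_1,\dots,f_N,F$ have continuous linear Gâteaux derivatives. We write $K^*$ for the set of elements of $Y^*$ that are nonnegative on $K$, and put

$$R=\{i\mid f_i(\bar x)=\varphi(\bar x)\},\qquad C(\bar x)=\{\lambda(x-\bar x)\mid x\in C,\ \lambda\ge0\},$$

$$K(F(\bar x))=\{y-\lambda F(\bar x)\mid y\in K,\ \lambda\ge 0\}.$$

The point $\bar x$ is *regular* if $F'(\bar x)C(\bar x)-K(F(\bar x))=Y$.

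The main result of Luu [10, Theorem 4.1] provides, at a regular local solution $\bar x$, a multiplier $\Lambda\in K^*$ such that

$$\max_{i\in R}\langle f_i'(\bar x),x\rangle\ge\langle\Lambda,F'(\bar x)x\rangle\quad(\forall x\in C(\bar x)),\qquad \langle\Lambda,F(\bar x)\rangle=0. \tag{1.1}$$

The case $N=1$ is due to Zowe and Kurcyusz [14]. Luu's proof uses his Theorem 2.1, in which the $f_i$ are Lipschitz near $\bar x$. It also uses a tangent cone inclusion from [14], where $F$ is continuously Fréchet differentiable. These two assumptions are not written in the statement of his Theorem 4.1, but that statement is false if either is simply omitted (Examples 4.2 and 4.3 below). We use them in the following weaker form.

**(H1)** Each $f_i$ is Lipschitz near $\bar x$ or Fréchet differentiable at $\bar x$.

**(H2)** $F$ is strictly differentiable at $\bar x$. That is, for every $\varepsilon>0$ the map $F-F'(\bar x)$ is $\varepsilon$-Lipschitz on some neighbourhood of $\bar x$.

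Continuous Fréchet differentiability implies (H2) by the mean value inequality.

The established proof ([10], [14]; compare [1], [6]) has several stages. Baire's theorem and an iteration give a generalized open mapping theorem. A second, nonlinear iteration gives Robinson's stability theorem [13]. From it one finds that linearized feasible directions are tangent directions, so that $\bar x$ solves the linearized problem. The multiplier then comes from convex duality or separation. In [10] this last step needs the open mapping theorem again to produce an interior point, and regularity again to exclude a vanishing coefficient of the objective.

Short proofs are known in narrower settings. May [11] treats finitely many scalar constraints, and Haeser and Santos [8] treat finite-dimensional conic problems by compactness. The penalty argument of [2, Proposition 3.3] assumes reflexivity and weak sequential continuity properties.

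Our aim is to prove (1.1) in arbitrary Banach spaces, under (H1) and (H2), from Baire's theorem, one geometric series and one application of the Hahn–Banach theorem. The saving comes from never solving the linearized constraint exactly. The approximate solutions supplied by Baire's theorem already suffice for the nonlinear iteration. We apply that iteration also in directions which violate the linearized constraint, and the resulting inequality yields multipliers that are automatically continuous and normalized. No open mapping theorem, stability theorem, tangent cone or duality theorem is used.

The individual devices are classical, and only their arrangement is claimed here. The iteration is of Lyusternik–Graves type [7]. That approximate solvability suffices in a complete space is the idea behind the density theorems of regularity theory (see Ioffe [9, Section 3.2] and Cibulka [4]). The passage from a distance estimate to a penalty term is exact penalization ([5, Proposition 2.4.3], [3]), and Dolgopolik [6] discusses penalty forms of the minimax conditions for $X=\mathbb R^n$. Our use of the Hahn–Banach theorem is the familiar argument for the Mazur–Orlicz theorem [12].

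Section 2 establishes the penalized inequality, and Section 3 deduces the multiplier rule from it. Section 4, which the proof does not need, shows what remains true for Gâteaux derivatives alone.

## 2. A penalized necessary condition

Let $\bar x$ be regular and let (H2) hold. In this section we translate so that $\bar x=0$. For $z=(x,y)\in X\times Y$ put $\|z\|=\max(\|x\|,\|y\|)$ and

$$G(z)=F(x)-F(0)-y,\qquad Bz=F'(0)x-y,$$

$$S=\{z\in C\times(K-F(0))\mid \|z\|\le1\}.$$

If $(x,y)\in S$ is a zero of $G$, then $x$ is feasible for (P). The set $S$ is closed and convex and contains $0$. Hence $aS\subset aS+bS=(a+b)S$ for $a,b\ge0$. Since $K$ is a convex cone, we also have

$$\bigcup_{n\ge1}nS=C(\bar x)\times K(F(\bar x))=:D .$$

Regularity says that $B(D)=Y$. Thus, with $W=\overline{B(S)}$, the integer multiples of the closed convex symmetric set $W\cap(-W)$ cover $Y$. By Baire's theorem this set has an interior point, and by symmetry and convexity it is a neighbourhood of $0$. Fix $r>0$ such that

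$$\{w\in Y\mid\|w\|\le r\}\subset\overline{B(S)}. \tag{2.1}$$

Using (H2), fix $\delta\in(0,1]$ such that $G-B$ is $(r/4)$-Lipschitz on $\delta S$.

**LEMMA 2.1.** *In this setting, suppose that $a,b>0$ and*

$$z\in aS,\qquad a+2b\le\delta,\qquad \|G(z)\|\le rb. \tag{2.2}$$

*Then $G$ has a zero in the subset $z+2bS$ of $S$.*

PROOF: Applying (2.1) to $-G(z)/b$, choose $s\in S$ with $\|G(z)+bBs\|\le rb/4$. Both $z$ and $z+bs$ lie in $\delta S$, so

$$\|G(z+bs)\|\le\|G(z)+bBs\|+\|(G-B)(z+bs)-(G-B)(z)\|\le rb/2 .$$

Thus (2.2) holds again with $(z+bs,\ a+b,\ b/2)$ in place of $(z,a,b)$. Repeating the step gives $s_0,s_1,\ldots\in S$ such that

$$z_n=z+b\sum_{k<n}2^{-k}s_k\quad\text{satisfies}\quad\|G(z_n)\|\le2^{-n}rb .$$

The $z_n$ form a Cauchy sequence in the closed set $z+2bS\subset\delta S$, on which $G$ is continuous. Their limit is the required zero. ∎

**THEOREM 2.2.** *Assume (H1) and (H2) at a regular local solution $\bar x$ of (P). Then for some $c>0$,*

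$$\max_{i\in R}\langle f_i'(\bar x),x\rangle+c\,\|F'(\bar x)x-y\|\ge0\qquad(\forall (x,y)\in D). \tag{2.3}$$

PROOF: By positive homogeneity it suffices to treat $z=(x,y)\in S$. Fix $b>\|Bz\|/r$. Since $G(tz)/t\to Bz$ as $t\downarrow0$, the triple $(tz,t,tb)$ satisfies (2.2) for all small $t>0$. Lemma 2.1 therefore gives feasible points $x_t$ with $\|x_t-tx\|\le2bt$.

By (H1) there is $\kappa>0$, depending only on $f_1,\dots,f_N$, such that

$$f_i(x_t)\le f_i(0)+t\big(\langle f_i'(0),x\rangle+2\kappa b\big)+o(t)\qquad(1\le i\le N). \tag{2.4}$$

Indeed, in the Lipschitz case compare $f_i(x_t)$ with $f_i(tx)$, taking $\kappa$ at least the Lipschitz constant. In the Fréchet case expand $f_i(x_t)$ at $0$, taking $\kappa\ge\|f_i'(0)\|$.

For $i\notin R$ and small $t$, (2.4) gives $f_i(x_t)<\varphi(0)$. By local optimality, this cannot also hold for every $i\in R$. Hence

$$\max_{i\in R}\langle f_i'(0),x\rangle+2\kappa b\ge0 .$$

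Letting $b\downarrow\|Bz\|/r$ gives (2.3) with $c=2\kappa/r$. ∎

## 3. The Kuhn–Tucker condition

We use the Hahn–Banach theorem in its algebraic form: every real-valued sublinear function on a real vector space has a linear minorant.

**THEOREM 3.1.** *Assume (H1) and (H2) at a regular local solution $\bar x$ of (P). Then there are $\Lambda\in K^*$ and numbers $\alpha_i\ge0$ $(i\in R)$ with sum $1$ such that*

$$\sum_{i\in R}\alpha_i\langle f_i'(\bar x),x\rangle\ge\langle\Lambda,F'(\bar x)x\rangle\quad(\forall x\in C(\bar x)),\qquad\langle\Lambda,F(\bar x)\rangle=0. \tag{3.1}$$

*In particular, (1.1) holds.*

PROOF: On $\mathbb R^R\times Y$ consider the sublinear function $p(u,w)=\max_{i\in R}u_i+c\|w\|$. By (2.3) it is nonnegative on the convex cone

$$Q=\Big\{\big((\langle f_i'(\bar x),x\rangle)_{i\in R},\ y-F'(\bar x)x\big)\ \Big|\ (x,y)\in D\Big\}.$$

Put $q(v)=\inf_{h\in Q}p(v+h)$. This function is finite, because $p(v+h)\ge p(h)-p(-v)\ge-p(-v)$ for $h\in Q$. It is sublinear, because $p$ is sublinear and $Q$ is a convex cone. Let

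$$\ell(u,w)=\sum_{i\in R}\alpha_iu_i+\langle\Lambda,w\rangle$$

be a linear minorant of $q$.

First, $\ell\le q\le p$. Taking $u=0$ shows that $\Lambda$ is continuous, with $\|\Lambda\|\le c$. Taking $w=0$ and $u=-e_i$, the negative of a coordinate vector, gives $\alpha_i\ge0$. Taking $w=0$ and $u=\pm(1,\dots,1)$ gives $\sum\alpha_i=1$.

Second, $\ell(-h)\le q(-h)\le p(0)=0$ for $h\in Q$. This means that

$$\sum_{i\in R}\alpha_i\langle f_i'(\bar x),x\rangle+\langle\Lambda,\,y-F'(\bar x)x\rangle\ge0\qquad(\forall(x,y)\in D).$$

For $y=0$ this is the inequality in (3.1). For $x=0$ it says that $\Lambda\ge0$ on $K(F(\bar x))$, a cone which contains $K$ and $\pm F(\bar x)$. Hence $\Lambda\in K^*$ and $\langle\Lambda,F(\bar x)\rangle=0$. Finally, (1.1) follows because a convex combination of numbers does not exceed their maximum. ∎

For $N=1$ this is the multiplier rule of [14]. The other two conditions that [10] obtains at regular solutions follow at once. They involve the linearizing cone

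$$L=\{x\in C(\bar x)\mid F'(\bar x)x\in K(F(\bar x))\}$$

and the cone $L^*\subset X^*$ of functionals that are nonnegative on $L$.

**COROLLARY 3.2** (cf. [10, Theorem 3.1 and Corollary 2.2]). *Under the hypotheses of Theorem 3.1,*

$$L^*\cap\operatorname{conv}\{f_i'(\bar x)\mid i\in R\}\ne\emptyset, \tag{3.2}$$

*and consequently*

$$\max_{i\in R}\langle f_i'(\bar x),x\rangle\ge0\qquad(\forall x\in L). \tag{3.3}$$

PROOF: We have $\langle\Lambda,F'(\bar x)x\rangle\ge0$ for $x\in L$. Hence $\sum\alpha_if_i'(\bar x)\in L^*$ by (3.1). ∎

REMARK: In [10], condition (3.2) is obtained under the additional assumption that $K(F(\bar x))$ is closed. That assumption is not needed here.

## 4. The differentiability assumptions

The implications between the necessary conditions in [10] use only Gâteaux derivatives. They follow from Theorem 3.1 in that same generality.

**THEOREM 4.1.** *Let $\bar x$ be a regular feasible point at which $f_1,\dots,f_N,F$ are Gâteaux differentiable. Without (H1) or (H2), the following are equivalent:*

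(i) *condition (3.3) holds;*

(ii) *condition (3.2) holds;*

(iii) *(1.1) holds for some $\Lambda\in K^*$;*

(iv) *(3.1) holds for some $\Lambda\in K^*$ and some $\alpha_i\ge0$ with sum $1$.*

PROOF: Any $\Lambda\in K^*$ with $\langle\Lambda,F(\bar x)\rangle=0$ is nonnegative on $F'(\bar x)L$. This gives (iv) ⇒ (iii) ⇒ (i) and (iv) ⇒ (ii) ⇒ (i).

Assume (i), and replace $f_i$ and $F$ in (P) by the continuous affine maps

$$f_i(\bar x)+\langle f_i'(\bar x),x-\bar x\rangle,\qquad F(\bar x)+F'(\bar x)(x-\bar x).$$

These satisfy (H1) and (H2), and their values and derivatives at $\bar x$ are those of the original maps. Every feasible point $x$ of the new problem has $x-\bar x\in L$. By (i), $\bar x$ is therefore a regular solution of that problem, and Theorem 3.1 gives (iv). ∎

REMARK: The fact that [10] quotes from [14] is that every $d\in L$ is a tangent direction. This means that there are $t_n\downarrow0$ and $d_n\to d$ with $\bar x+t_nd_n$ feasible. Theorem 3.1 remains valid if this property is assumed in place of (H2). Indeed, (H1) gives

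$$f_i(\bar x+t_nd_n)=f_i(\bar x)+t_n\langle f_i'(\bar x),d\rangle+o(t_n),$$

so local optimality implies (3.3), and Theorem 4.1 applies.

We finish by showing that neither (H1) nor (H2) can simply be deleted from Theorem 3.1. In both examples $N=1$, $C=X$, $K=\{0\}$ and $\bar x=0$.

**EXAMPLE 4.2.** Let $Y=c_0$, the space of null sequences with the supremum norm, and let $X=\mathbb R\times c_0$. Put $f_1(t,u)=t$ and

$$F(t,u)=u-\big(t^2,\ \min(|u_1|,t^2),\ \min(|u_2|,t^2),\ \dots\big).$$

The map $F$ is locally Lipschitz, and $\|F(t,u)-u\|=t^2$. So $F$ is Fréchet differentiable at $0$ with the surjective derivative $(t,u)\mapsto u$, and $0$ is regular.

The equation $F(t,u)=0$ forces $u_n=t^2$ for all $n$. Since $u\in c_0$, this gives $t=0$ and $u=0$. Thus $0$ is the only feasible point, and hence a solution. Yet the inequality in (1.1) at $x=(-1,0)$ reads $-1\ge0$.

**EXAMPLE 4.3.** Let $X=\mathbb R^2$, $Y=\mathbb R$ and $F(t,u)=u-t^2$. Put $f_1=0$ on the parabola $u=t^2$, and $f_1(t,u)=t$ elsewhere. A line through $0$ meets the parabola in at most one further point, so $f_1$ has the Gâteaux derivative $(t,u)\mapsto t$ at $0$. The map $F$ is smooth and $0$ is a regular solution, but (1.1) again fails at $x=(-1,0)$.

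## References

1. J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems*, Springer, New York 2000.
2. E. Börgens, C. Kanzow, P. Mehlitz and G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim. **30** (2020), 2956–2982.
3. J.V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim. **29** (1991), 968–998.
4. R. Cibulka, *On almost regular mappings*, arXiv:2307.07274 (2023).
5. F.H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York 1983.
6. M.V. Dolgopolik, *A unified study of necessary and sufficient optimality conditions for minimax and Chebyshev problems with cone constraints*, arXiv:2003.01759 (2020).
7. L.M. Graves, *Some mapping theorems*, Duke Math. J. **17** (1950), 111–114.
8. G. Haeser and D.O. Santos, *On the existence of Lagrange multipliers in nonlinear conic programming*, preprint, Optimization Online (2026); see also arXiv:2402.05335.
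9. A.D. Ioffe, *Metric regularity – a survey*, arXiv:1505.07920 (2015).
10. D.V. Luu, *On necessary optimality conditions for discrete minimax problems*, Acta Math. Vietnamica **16**, No. 2 (1991).
11. R. May, *A simple proof of the Karush–Kuhn–Tucker theorem with finite number of equality and inequality constraints*, arXiv:2007.12483 (2020).
12. S. Mazur and W. Orlicz, *Sur les espaces métriques linéaires (II)*, Studia Math. **13** (1953), 137–179.
13. S.M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. **13** (1976), 497–513.
14. J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. **5** (1979), 49–62.
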